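# AN ORDER BARRIER FOR BOUNDARY CORRECTED NEAREST NEIGHBOR ESTIMATORS OF RÉNYI ENTROPIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The boundary bias of nearest neighbor entropy estimators can be reduced by weighting the distances to several neighbors. We show that on polyhedra, nonlinear functions of the same distances give no better order. We consider scale equivariant estimators of the Rényi integral $\int p^\beta$, $0<\beta<1$, or of the Shannon entropy, which average a function of the first $l$ neighbor distances, with bounded second moment, over $M$ points in $\mathbb R^n$, $n\ge2$. If $l\le n$, the bias fails to be $o(M^{-l/n})$ for the uniform distribution on some polyhedron, not necessarily convex. Linear weights attain $O(M^{-l/n})$ for all these distributions, and an exponentially small bias if $l=n+1$. If $l\le n-2$, using the directions of the neighbors gains at most a factor $M^{-2/n}$. For smooth positive densities on a ball, the bias cannot always be $o(M^{-2l/n})$.

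## 1. INTRODUCTION

The Rényi entropies, with the Shannon entropy as a limiting case, are standard measures of the spread of a distribution. Given $M$ independent points in $\mathbb R^n$, they are commonly estimated by averaging powers or logarithms of nearest neighbor distances [3, 4]. If the density is cut off at the boundary of its support, the bias is of order $M^{-1/n}$.

Liitiäinen, Lendasse and Corona [1] removed this term with a linear combination of the first $l$ neighbors, based on their expansion [2]. They concluded by pointing to corrections of higher order, and such corrections have since been developed. Weighted ensembles were studied in [5], and Moon, Sricharan and Hero [6] cancel higher boundary terms on the cube. Berrett, Samworth and Yuan [7] cancel $\lfloor n/4\rfloor$ interior terms and obtain efficient estimators; see also [8]. In these works each cancelled term costs one more weight. A different line of work treats the boundary by nonlinear local fits [9, 10].

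In this paper, we ask how high an order $l$ neighbors can reach. For linear weights this is a matter of counting equations. Counting says nothing about nonlinear functions, since two distances $d_1,d_2$ already allow the infinite dimensional family $d_2^\alpha g(d_1/d_2)$. Minimax bounds such as [11, 12] concern all estimators and do not see $l$. We know of no earlier lower bound on the order of the bias that covers nonlinear functions of $l$ neighbors.

Our main result is that, for uniform distributions on polyhedra, linear weights reach the best order among all scale equivariant averages of functions of the distances with bounded second moments. In this class, a mean square error $O(1/M)$ for the Rényi integral is possible exactly when $l\ge n/2$. A bias $o(1/M)$ is possible exactly when $l\ge n+1$.

Section 2 defines the estimators and Section 3 expands their expectations. Section 4 proves the lower bound for polyhedra, and Section 5 proves one for smooth densities. Section 6 carries the bias bounds over to the Shannon entropy.

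## 2. RÉNYI ENTROPY AND NEAREST NEIGHBOR SCORES

Throughout, $n\ge2$ and $l\ge1$ are fixed, and $(X_i)_{i=1}^M$ is an i.i.d. sample with density $p$. The closed unit ball is $B$, its volume is $V_n$, and $\sigma$ is the surface measure on $\partial B$. For $0<\alpha<n$ and $a=\alpha/n$,
$$H_{1-a}(p)=\frac1a\log I(p),\qquad I(p)=\int p(x)^{1-a}dx .$$
We measure the bias in estimating $I(p)$, because an estimate with signed weights can be negative and then has no logarithm.

Let $Y_{i,k}$ be the vector from $X_i$ to its $k$-th Euclidean nearest neighbor, and let $d_{i,k}=|Y_{i,k}|$. Give the set $\{|u_1|<\dots<|u_l|=1\}$ the measure $d\omega=du_1\cdots du_{l-1}\,\sigma(du_l)$.

An *$l$-score* is a measurable function $S(y_1,\dots,y_l)$, defined for $0<|y_1|<\dots<|y_l|$, that is $\omega$-integrable and satisfies $S(ty)=t^\alpha S(y)$ for $t>0$. It is *radial* if it depends only on the lengths $|y_k|$. It is *linear* if $S=\sum_kw_k|y_k|^\alpha$. An *$l$-neighbor estimator* is
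$$\hat I=\frac{\Gamma(M+a)}{\Gamma(M)}\,\frac1M\sum_{i=1}^MS_M(Y_{i,1},\dots,Y_{i,l}),\qquad \sup_M\|S_M\|_{L^2(\omega)}<\infty, \tag{1}$$
where the $S_M$ are $l$-scores. It is radial if they are.

Homogeneity says that $\hat I$ responds to a change of units as $I(p)$ does. The norm condition says that the normalized summands have bounded second moments for uniform data on a cube; this follows from Theorem 1 below applied to $S_M^2$. The estimator of [1] corresponds to a linear score.

We call a bounded function $g$ on $B$ a *pattern*, and put
$$F(g)=\int_Bg,\qquad P_S(g)=\int S(u)\prod_{k=1}^lg(u_k)\,d\omega(u),\qquad \kappa(S)=\frac{\Gamma(a+l)P_S(1)}{nV_n^{a+l}} .$$
Write $E[S]$ for $E[S(Y_{1,1},\dots,Y_{1,l})]$. The joint density of the first $l$ neighbors gives
$$E[S\mid X_1=x]=\frac{\Gamma(M)}{\Gamma(M-l)}\int_0^\infty r^{\alpha+nl-1}P_S(g)\,\bigl(1-r^nF(g)\bigr)^{M-1-l}dr,\qquad g=p(x+r\,\cdot). \tag{2}$$

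## 3. THE BOUNDARY TERMS OF A POLYHEDRON

A *polyhedron* is a finite union of convex polytopes with nonempty interiors. Put
$$z_j=\frac{\alpha+j}{n},\qquad W(z)=\sum_{k=1}^lw_k\frac{\Gamma(k+z)}{\Gamma(k)} .$$
The following expansion extends the calculations of [2, 6], for uniform data, to general scores. Beta integrals are used in the same way in [13].

**Theorem 1.** *Let $\alpha>0$ and let $p$ be uniform on a polyhedron $\mathcal X$ of volume $v$. There is $c>0$ such that, for every $l$-score,*
$$E[S]=\sum_{j=0}^n\frac{\Gamma(M)}{\Gamma(M+z_j)}v^{z_j-1}c_j(S,\mathcal X)+O\bigl(\|S\|_{L^1(\omega)}e^{-cM}\bigr). \tag{3}$$
*Each $c_j(\cdot,\mathcal X)$ is a bounded linear functional on $L^1(\omega)$, and $c_0=v\kappa(S)$. For a linear score, $\kappa(S)=W(a)V_n^{-a}$ and $c_j=W(z_j)b_j(\mathcal X)$, where no $b_j$ vanishes on all polyhedra.*

As the weights vary, $W(z)/\Gamma(1+z)$ runs through all polynomials of degree at most $l-1$. We can therefore choose them so that
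$$W(a)=V_n^a,\qquad W(z_1)=\dots=W(z_{l-1})=0. \tag{4}$$
The first two equations are those of [1]. With (4), the bias is $O(M^{-l/n})$ for $l\le n$ and exponentially small for $l=n+1$.

In the next lemma we identify patterns that agree almost everywhere on both $B$ and $\partial B$.

**Lemma 1.** *For each polyhedron there are $r_0,c>0$ and finite signed measures $\mu_0,\dots,\mu_n$ on the indicator patterns with $F\ge c$ such that*
$$\int_{\mathcal X}\Phi\bigl(1_{\mathcal X}(x+r\,\cdot)\bigr)dx=\sum_{j=0}^nr^j\int\Phi\,d\mu_j\qquad(0<r<r_0)$$
*for every bounded measurable function $\Phi$ of these patterns. The measure $\mu_0$ is the mass $v$ at the constant pattern $1$.*

*Proof.* Write the facet hyperplanes as $\{h_i=0\}$, with $h_i$ affine and $|\nabla h_i|=1$. Cut $\mathcal X$ along them and triangulate the cells. It suffices to integrate over one simplex $T$, and we may assume that all $h_i\ge0$ on $T$.

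Off the hyperplanes, $1_{\mathcal X}$ is a function of the signs of the $h_i$; give it the value zero on sign vectors that do not occur. Let $g^t(u)$ be this function evaluated at the signs of $t_i+\nabla h_i\cdot u$. The pattern at $x\in T$ is $g^t$ with $t_i=\min(h_i(x)/r,1)$. It equals one on $B\cap(T-x)/r$, and still does if some $t_i$ are raised to $1$. So all patterns used below have $F\ge c$.

Let $t^{J}$ be $t$ with the coordinates outside $J$ replaced by $1$. Inclusion and exclusion give
$$\Phi(g^t)=\sum_{J}\Phi_J(t),\qquad \Phi_J(t)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\Phi\bigl(g^{t^{J'}}\bigr).$$
The term $J=\emptyset$ contributes $|T|\Phi(1)$. Any other $\Phi_J$ depends only on $(t_i)_{i\in J}$, and vanishes if one of these equals $1$.

Let $y\in\mathbb R_+^q$ collect the barycentric coordinates of $x$ at those vertices where some $h_i$, $i\in J$, is positive. Here $q\ge1$. The $h_i(x)$, $i\in J$, are linear in $y$, and $\Phi_J\ne0$ forces $\|y\|_1\le Cr$. If $q=n+1$, this is impossible for small $r$. Otherwise $y$ has a density proportional to $(1-\|y\|_1)^{n-q}$. After the substitution $y=ry'$, the pattern and the bounded domain of integration no longer depend on $r$. The remaining factor $r^q(1-r\|y'\|_1)^{n-q}$ is a polynomial in $r$ of degree at most $n$ without constant term. ∎

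*Proof of Theorem 1.* Integrate (2) against $p$. The range $r\ge r_0$ contributes an exponentially small amount. For $r<r_0$, apply Lemma 1 and extend each integral to $r=(v/F)^{1/n}$, again with an exponentially small error. The resulting Beta integrals give (3), with
$$c_j(S,\mathcal X)=\frac{\Gamma(z_j+l)}n\int P_S\,F^{-z_j-l}\,d\mu_j. \tag{5}$$

Let $c_{k,j}$ denote the coefficients of the score $|y_k|^\alpha$. The same calculation applied to $E[d_{1,1}^\alpha]=\int\alpha r^{\alpha-1}\Pr(d_{1,1}>r)dr$ gives $c_{1,j}=a\Gamma(z_j)\int F^{-z_j}d\mu_j$. The moments $e_{k,M}=E[d_{1,k}^\alpha]$ satisfy the recurrence for order statistics,
$$(M-1-k)e_{k,M}+ke_{k+1,M}=(M-1)e_{k,M-1}.$$
Inserting (3) yields $kc_{k+1,j}=(k+z_j)c_{k,j}$. Hence $c_j=W(z_j)b_j$, where $b_j=(a/z_j)\int F^{-z_j}d\mu_j$.

Finally let $1\le j\le n$, and consider the cubes $[0,1]^n$ and $[-1,0]^j\times[0,1]^{n-j}$. Joining them increases $F$, and does so only within distance $r$ of their common face. Within distance $r/2$ the increase is bounded below. The total integral of $F^{-z_j}$ therefore drops by an amount of exact order $r^j$. So $b_j$ cannot vanish on both cubes and on their union. ∎

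## 4. THE ORDER BARRIER

The order reached by (4) cannot be improved.

**Theorem 2.** *Let $\hat I$ be an $l$-neighbor estimator. Put $q=l$ if it is radial and $q=l+2$ otherwise. If $q\le n$, there is a polyhedron whose uniform density satisfies*
$$\limsup_{M\to\infty}M^{q/n}\,\bigl|E[\hat I]-I(p)\bigr|>0 .$$

**Corollary.** *A radial $l$-neighbor estimator with bias $o(1/M)$ for the uniform density on every polyhedron exists if and only if $l\ge n+1$. One with mean square error $O(1/M)$ for every such density exists if and only if $l\ge n/2$.*

*Proof.* Given Theorem 2 and (4), only the standard variance bound for linear scores is needed. A point is among the $k$ nearest neighbors of at most $C_nk$ others [15]. So if $Z=\sum_id_{i,k}^\alpha$ and $Z_m$ is the same statistic without $X_m$, then $\sum_m(Z-Z_m)^2\le C\sum_id_{i,k+1}^{2\alpha}$. The Efron–Stein inequality and (3) give $\operatorname{Var}Z=O(M^{1-2a})$, whence $\operatorname{Var}\hat I=O(1/M)$. ∎

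Theorem 2 rests on a rigidity property of the terms with $j\ge2$. We write $c_j(S,\cdot)=0$ if $c_j(S,\mathcal X)=0$ for every polyhedron.

**Theorem 3.** *Let $S$ be an $l$-score.*

*(a) If $S$ is radial and $c_j(S,\cdot)=0$ for $l-1$ indices $j\in\{2,\dots,n\}$, then $S$ is almost everywhere equal to a linear score.*

*(b) If $c_j(S,\cdot)=0$ for $l+1$ such indices, then $\kappa(S)=0$.*

The proof has three steps. Thin wedges turn the condition $c_j(S,\cdot)=0$ into an identity for densities that depend on one coordinate. Integration by parts brings this identity to a normal form. Analytic continuation to signed densities then isolates its terms.

### 4.1. Thin Wedges

For a homogeneous polynomial $Q$ of degree $m\ge1$ in the pattern, put
$$T_zQ=\Gamma(z+m-1)\,Q\,F^{1-z-m},$$
and extend $T_z$ linearly. Then $T_zQ$ is homogeneous of degree $1-z$. Let $A(g)=g(0)P_S(g)$, and read $T_zA$ as zero when $g(0)=0$. By (5), $nc_j(S,\mathcal X)$ is the coefficient of $r^j$ in
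$$\int_{\mathbb R^n}T_{z_j}A\bigl(1_{\mathcal X}(x+r\,\cdot)\bigr)dx, \tag{6}$$
which is a polynomial for small $r$.

We regard a function on $[-1,1]$ as a pattern that depends on the first coordinate only. For $\nu:\mathbb R\to\mathbb R$, put $\nu_{x,r}(s)=r^n\nu(x+rs)$. Thus $F(\nu_{x,r})$ is the mass that the layered density $\nu$ gives to a ball of radius $r$ centered at height $x$.

**Lemma 2.** *Let $2\le j\le n$, $z=z_j$ and $c_j(S,\cdot)=0$. Let $\nu$ be bounded and continuous with $\inf\nu>0$. Let $\eta_\pm\ge0$ be continuous and supported in $\pm[1/2,1]$, and let $\partial_\pm$ denote the derivative in $\nu$ in the direction $\eta_\pm$. Then*
$$\int_0^\infty\!\!\int_{\mathbb R}\partial_-\partial_+T_zA(\nu_{x,r})\;r^{\alpha-n-1}\,dx\,dr=0. \tag{7}$$

*Proof.* Let $\square$ denote the alternating sum over $\nu+\eta_-+\eta_+$, $\nu+\eta_-$, $\nu+\eta_+$ and $\nu$, with signs $+,-,-,+$. We show that
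$$\iint\square\,T_zA\bigl(\nu(x+r\,\cdot)\bigr)\,r^{-j-1}dx\,dr=0. \tag{8}$$
The integrand vanishes unless $[x-r,x+r]$ meets both supports. In that region $r\ge1/2$ and $|x|\le r$, so $r^{-j-1}$ is integrable there. Equation (7) follows from (8) by scaling $\eta_\pm$, differentiating, and using homogeneity.

We first prove (8) when $\nu,\eta_-,\eta_+$ are replaced by the indicators of disjoint finite unions of intervals $E$ and $E_\pm\subset\pm[1/2,1]$. We assume that $E$ covers at least a fixed fraction of every interval of length at least $1/3$.

Write points of $\mathbb R^n$ as $(y,w)$ with $w\in\mathbb R^{n-1}$, and let $h(w)=\max(w_1,\dots,w_{j-1})$. For $0<\varepsilon<1/2$ and each of the four sets $E'$ in the alternating sum, the set
$$\bigl\{(y,w)\in[-1,1]\times[0,1]^{n-1}:\ y\in\varepsilon h(w)E'\bigr\}$$
is a polyhedron up to a null set. Its wedges meet in the face $y=w_1=\dots=w_{j-1}=0$, which has codimension $j$.

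Form the alternating sum of (6) over these polyhedra. Its integrand vanishes unless the ball meets the wedges of both $E_-$ and $E_+$. In that case $\varepsilon h\le3r$ throughout the ball, and its center has $|y|\le4r$. By the assumption on $E$, a fixed fraction of every segment of length $r$ in the $y$ direction that lies in the ball and in the box is then covered. So $F$ is bounded below, and the integrand is bounded uniformly in $\varepsilon$ and small $r$.

For fixed $\varepsilon$, the alternating sum is thus a polynomial that is $O(r^j)$. By hypothesis its coefficient of $r^j$ is zero. Centers within $r$ of the facets $w_i\in\{0,1\}$, $i\ge j$, contribute $O(r^{j+1})$. Rescale $y$ by $r$ and $w_1,\dots,w_{j-1}$ by $r/\varepsilon$, and let $r\to0$. This gives
$$\int_{-4}^4\int_{(0,3]^{j-1}}\square\,T_zA(g_\varepsilon)\,dw\,dy=0,\qquad g_\varepsilon(u)=1_{E'}\Bigl(\frac{y+u_y}{h(w+\varepsilon u_w)}\Bigr)1\{w+\varepsilon u_w>0\},$$
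where $u_y$ and $u_w$ are the corresponding coordinates of $u$.

As $\varepsilon\to0$, $g_\varepsilon$ tends to $1_{E'}((y+u_y)/h(w))$ almost everywhere on $B$ and on $\partial B$, while $g_\varepsilon(0)$ does not change. Dominated convergence applies. The image of $dw$ under $h$ is $(j-1)h^{j-2}dh$, and the substitution $r=1/h$, $x=y/h$ gives (8).

For the functions in the lemma, we may assume by homogeneity that $\nu+\eta_-+\eta_+\le1$. Divide $[-N,N]$ into cells of length $1/(2N)$. In each cell place three disjoint intervals whose lengths are the integrals of $\nu,\eta_-,\eta_+$ over the cell. Adding $\{|x|>N\}$ to the first family gives sets $E,E_-,E_+$ as above, with a fraction independent of large $N$. Their indicators converge weakly* to $\nu,\eta_-,\eta_+$.

Since $n\ge2$, the image of $S\,d\omega$ under the first coordinates of $u_1,\dots,u_l$ is absolutely continuous. Hence $P_SF^{-z-l}$ converges for each $(x,r)$ in the region above. It is uniformly bounded there, so it also converges in $L^1(r^{-j-1}dx\,dr)$. The remaining factor $1_{E'}(x)$ converges weakly*, and (8) passes to the limit. ∎

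### 4.2. A Normal Form

In the rest of this section, a polynomial is a finite sum of continuous multilinear forms on $C^\infty[-1,1]$, evaluated on the diagonal. Let $D_1Q(g)$ and $D_2Q(g)$ be the derivatives of $Q$ at $g$ in the directions $ng+sg'$ and $g'$. On the patterns $\nu_{x,r}$ they act as $r\partial_r$ and $r\partial_x$. Put $F_1=D_1F$ and $F_2=D_2F$, so that $F_1(g)=\int_{\partial B}g\,d\sigma$. Define
$$\nabla_1G=(\alpha-n)G+D_1G-F_1G,\qquad\nabla_2G=D_2G-F_2G .$$
If $G$ has no constant term, then on patterns $\nu_{x,r}$ with $\nu$ smooth and $F>0$,
$$r^{\alpha-n-1}T_z\nabla_1G=\partial_r(r^{\alpha-n}T_zG),\qquad r^{\alpha-n-1}T_z\nabla_2G=\partial_x(r^{\alpha-n}T_zG). \tag{9}$$
The same identities hold with $Q\mapsto Qe^{-F}$ in place of $T_z$. It is important that $\nabla_1$ and $\nabla_2$ do not depend on $z$.

Up to constants, $F,F_1,F_2$ integrate $g$ against
$$(1-s^2)^{(n-1)/2},\qquad(1-s^2)^{(n-3)/2},\qquad s(1-s^2)^{(n-3)/2}.$$
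We can therefore choose a dual system $e_0,e_1,e_2$ of smooth functions that vanish near $0$, with $e_0,e_1$ even and $e_2$ odd. Then
$$g^\circ=g-F(g)e_0-F_1(g)e_1-F_2(g)e_2$$
lies in $K=\{F=F_1=F_2=0\}$ and agrees with $g$ near $0$. The next lemma borrows the idea of Griffiths' reduction of the order of a pole [14].

**Lemma 3.** *We can write $A=R+\nabla_1G_1+\nabla_2G_2$, where $G_1,G_2$ have no constant terms and*
$$R(g)=\sum_{i\ge0,\ m\ge1}F(g)^iR_{i,m}(g^\circ)$$
*has degree at most $l+1$, with $R_{i,m}$ homogeneous of degree $m$ on $K$. If $S$ is radial, we can take $G_2=0$, and take $R$ and $G_1$ to be multiples of $g(0)$ of degree at most $l$.*

*Proof.* Expand $A$ in the coordinates $F,F_1,F_2,g^\circ$. A homogeneous term $F_1G$ equals $-\nabla_1G$ plus a polynomial of lower degree, and likewise for $F_2G$. Expand the new terms and repeat, until neither $F_1$ nor $F_2$ occurs.

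The polynomial $A$ is zero on every $g$ that vanishes near $0$. This property passes to the coefficients of each expansion, and it is preserved by $D_1$ and $D_2$. Hence $G_1,G_2$ have no constant terms and $R$ has no term with $m=0$.

If $S$ is radial, then $P_S=F_1P'_S$, where $P'_S$ has degree $l-1$ and depends only on the even part of $g$. So the first step lowers the degree to $l$. The expansions and $D_1$ preserve the property of being $g(0)$ times a polynomial in the even part. Hence $F_2$ never occurs. ∎

### 4.3. Signed Densities

**Lemma 4.** *Let $2\le j\le n$, $c_j(S,\cdot)=0$ and $R\neq0$. If $m$ is the largest index for which some $R_{i,m}$ is nonzero, then*
$$Q:=\sum_i\Gamma(z_j+m-1+i)\,R_{i,m}=0\quad\text{on }K .$$

*Proof.* Write $z=z_j$ and suppose that $Q\ne0$. We construct a signed density for which exactly one of the balls entering (7) has mass zero.

Extend $g\in K$ to a smooth function $\nu$ of compact support, and put $f(x,r)=F(\nu_{x,r})$. At $(0,1)$, the function $f$ and its gradient vanish, and its Hessian depends linearly and continuously on $g$. The divergence theorem gives $f_{rr}=f_{xx}+(n-1)f_r/r$. For even $g\in K$, the Hessian is therefore $F(g'')$ times the identity.

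On the monomial $g=s^{2i}$, the values $F(g),F_1(g),F(g'')$ are in the proportion $(n+2i)^{-1}:1:2i$. So these functionals are linearly independent on even functions. It follows that the Hessian is positive definite on a nonempty open subset of $K$. Choose $g$ in this subset with $Q(g)\ne0$.

Choose $0<\theta<1/4$ so that $f>0$ whenever $(x,r)\neq(0,1)$ and both endpoints $x\pm r$ are within $2\theta$ of $\pm1$. Let $0\le\chi\le1$ be smooth, zero on $[-1,1]$ and one outside $[-1-\theta,1+\theta]$. Add a multiple $L\chi$, $L>0$, to $\nu$. This leaves $g$ unchanged and can only increase $f$. Consider
$$\Sigma=\{(x,r):\ x-r\le-1+\theta,\quad x+r\ge1-\theta\}.$$
A ball from $\Sigma$ that reaches outside the slab $[-1-2\theta,1+2\theta]$ has at least a fixed fraction of its volume in $\{\chi=1\}$. For large $L$, therefore, $f/r^n$ has a positive lower bound on $\Sigma$ outside each neighborhood of $(0,1)$. In particular $f\ge0$ on $\Sigma$.

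Take smooth nonzero $\eta_\pm\ge0$ supported in $\pm[1-\theta,1]$. Let $J(t)$ be the integral (7) for $\nu+t$, taken over $\Sigma$. For large real $t$ the integrand of (7) vanishes outside $\Sigma$, so $J(t)=0$ by Lemma 2. On $\Sigma$ we have $F/r^n=f/r^n+tV_n$. Hence the integrand is analytic in $\operatorname{Re}t>0$ and bounded by $Cr^{-j-1}$, locally uniformly in $t$. Consequently
$$J(t)=0\qquad\text{for all }t>0. \tag{10}$$

Let $0\le\zeta\le1$ be a smooth cutoff that equals one near $(0,1)$ and has small support inside $\Sigma$. The part of $J(t)$ with the factor $1-\zeta$ stays bounded as $t\downarrow0$. In the other part, replace $A$ by $R$. By (9) and integration by parts, the error is an integral over the support of the gradient of $\zeta$. As $f>0$ there, the error also stays bounded.

Now $T_zR$ is $Q(g^\circ)F^{1-z-m}$ plus terms of the same kind with smaller $m$. At the pattern $\tilde g=(\nu+t)_{x,r}$, therefore,
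$$\partial_-\partial_+T_zR=F^{-1-z-m}\Bigl[(z+m-1)(z+m)\,F\bigl((\eta_-)_{x,r}\bigr)F\bigl((\eta_+)_{x,r}\bigr)\,Q(\tilde g^\circ)+O(F)\Bigr].$$
The bracket has a nonzero limit as $(x,r,t)\to(0,1,0)$. If $t$ and the support of $\zeta$ are small, it has constant sign and is bounded away from zero. Moreover $0<F\le C\bigl(x^2+(r-1)^2+t\bigr)$. Since $1+z+m>1$, it follows that $|J(t)|\to\infty$ as $t\downarrow0$. This contradicts (10). ∎

### 4.4. Proofs of the Theorems

*Proof of Theorem 3.* Suppose that $R\ne0$, and let $m$ be as in Lemma 4. Choose $g\in K$ with $R_{i,m}(g)\ne0$ for some $i$. Then
$$\sum_i\frac{\Gamma(z+m-1+i)}{\Gamma(z+m-1)}R_{i,m}(g)$$
is a nonzero polynomial in $z$ of degree at most $\deg R-m$. By Lemma 4, it vanishes at $z_j$ for each index in the hypothesis.

In case (b), the degree is at most $l$ and there are $l+1$ zeros. Hence $R=0$. Take $\nu=1$ and use the exponential form of (9). Since $G_1=O(r^n)$ as $r\to0$,
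$$\kappa(S)=\int_0^\infty r^{\alpha-n-1}Ae^{-F}dr=\Bigl[r^{\alpha-n}G_1e^{-F}\Bigr]_0^\infty=0 .$$

In case (a), the degree is at most $l-m$ and there are $l-1$ zeros. Hence $R=0$ or $m=1$. Either way, $R=g(0)\sum_{i<l}\gamma_iF^i$ for some constants $\gamma_i$. Write $G_1=g(0)\sum_{m<l}G^{(m)}$, with $G^{(m)}$ homogeneous of degree $m$. Cancelling $g(0)$ in Lemma 3 gives
$$P_S=\sum_{i<l}\gamma_iF^i+(\alpha+D_1-F_1)\sum_{m<l}G^{(m)} .$$
Fix a smooth $\nu$. Put $f(r)=F(\nu_{0,r})$, $q_m(r)=-r^\alpha G^{(m)}(\nu_{0,r})$ and $q_{-1}=0$. Comparing terms of equal degree yields
$$q_m'=f'q_{m-1}+\gamma_mr^{\alpha-1}f^m\quad(0\le m<l),\qquad r^{\alpha-1}P_S(\nu_{0,r})=f'q_{l-1}. \tag{11}$$
Since $q_m(0+)=0$, induction gives
$$q_m(r)=\int_{0<r_1<\dots<r_m<r}\ \sum_{i=0}^m\frac{i!\,\gamma_i}{\alpha}\bigl(r_{i+1}^\alpha-r_i^\alpha\bigr)\,df(r_1)\cdots df(r_m),$$
where $r_0=0$ and $r_{m+1}=r$. Thus $P_S=P_{\tilde S}$ on $C^\infty[-1,1]$ for the linear score
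$$\tilde S=\sum_{i<l}\frac{i!\,\gamma_i}\alpha\bigl(|y_{i+1}|^\alpha-|y_i|^\alpha\bigr),\qquad y_0=0 .$$

Cancel the factor $F_1$, polarize, and insert the patterns $s^{2m_i}$. Their spherical means are positive multiples of $|u|^{2m_i}$. So $S-\tilde S$, viewed as a symmetric function of $(r_1,\dots,r_{l-1})\in[0,1]^{l-1}$ with $r_l=1$, integrates to zero against every $\prod_ir_i^{n-1+2m_i}$. By the Weierstrass theorem, $S=\tilde S$ almost everywhere. ∎

*Proof of Theorem 2.* Suppose that the bias is $o(M^{-q/n})$ on every polyhedron. For the union of $N$ disjoint translates of $\mathcal X$, both $v$ and $c_j$ are multiplied by $N$. By (3), the relative bias on this union is
$$\kappa(S_M)-1+\sum_{j=1}^nN^{j/n}\,\frac{\Gamma(M+a)}{\Gamma(M+z_j)}\,v^{j/n-1}c_j(S_M,\mathcal X)+O(e^{-cM}).$$
Take $N=1,\dots,n+1$ and invert the Vandermonde matrix $(N^{j/n})$. Each term is then $o(M^{-q/n})$ separately. Hence $\kappa(S_M)\to1$, and $c_j(S_M,\mathcal X)\to0$ for $1\le j\le q$.

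A subsequence of $(S_M)$ converges weakly in $L^2(\omega)$ to a score $S$, which is radial if the $S_M$ are. It has $\kappa(S)=1$ and $c_j(S,\cdot)=0$ for $1\le j\le q$. For $q=l+2$, this contradicts Theorem 3(b).

In the radial case, $S$ is linear by Theorem 3(a). Theorem 1 then gives $W(z_1)=\dots=W(z_l)=0$. This forces $W=0$, contrary to $\kappa(S)=1$. ∎

## 5. SMOOTH DENSITIES ON A BALL

The polyhedra of Section 4 have edges. A weaker barrier holds within the smoothness assumptions of [1].

**Theorem 4.** *For every $l\ge1$ and every radial $l$-neighbor estimator, there is a positive $C^\infty$ density $p$ on a closed ball such that*
$$\limsup_{M\to\infty}M^{2l/n}\,\bigl|E[\hat I]-I(p)\bigr|>0 .$$

In particular, a mean square error $O(1/M)$ for all these densities requires $l\ge n/4$. This agrees, to within one, with the number $\lfloor n/4\rfloor+1$ of equations imposed on the weights in [7].

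*Proof.* Take the ball of volume one centered at the origin. Let $p=1+\varphi>0$, where $\varphi$ is smooth, is supported in the interior, and has integral zero.

Fix an interior point $x$, and put $u=f(r)=\int_{B(x,r)}p$. As in Lemma 3, write $P_S(g)=P'_S(g)\int_{\partial B}g\,d\sigma$. Near $r=0$, the integrand of (2) is $u^{a+l-1}\Lambda\,(1-u)^{M-1-l}du$, where
$$\Lambda=P'_S\bigl(p(x+r\,\cdot)\bigr)\,\bigl(f(r)/r^n\bigr)^{1-a-l}. \tag{12}$$
The spherical means of $p$ are smooth even functions of the radius. Their Taylor coefficients are positive multiples of $y_i=\Delta^ip(x)$. Hence
$$\Lambda=\sum_{m=0}^l\lambda_m(y_0,\dots,y_m)\,u^{2m/n}+O\bigl(u^{(2l+2)/n}\bigr).$$
Each $\lambda_m$ is smooth for $y_0>0$, homogeneous of degree $-z_{2m}$, and a bounded linear functional of $S\in L^1(\omega)$. Replacing $p$ by $p(\cdot/t)$ and $x$ by $tx$ multiplies it by $t^{-2m}$. In particular it vanishes on constant densities if $m\ge1$. Beta integrals give
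$$E[S\mid X_1=x]=\sum_{m=0}^l\frac{\Gamma(z_{2m}+l)\Gamma(M)}{\Gamma(M+z_{2m})}\lambda_m+O\bigl(\|S\|_{L^1(\omega)}M^{-z_{2l+2}}\bigr),$$
uniformly for $x$ in a compact subset of the interior. For $x$ near the boundary, (2) differs from its value for $\varphi=0$ by an exponentially small amount.

Put $L_m=y_0\lambda_m$. The bias at $p$ minus the bias at the uniform density is therefore
$$(\kappa(S_M)-1)\int(p^{1-a}-1)+\sum_{m=1}^l\frac{\Gamma(z_{2m}+l)\Gamma(M+a)}{\Gamma(M+z_{2m})}\int L_m\,dx+o(M^{-2l/n}),$$
where $L_m$ is computed from $S_M$.

Suppose that the theorem fails. Replacing $\varphi$ by $\varphi(\cdot/t)$, $t\le1$, multiplies the $m$-th term by $t^{n-2m}$, for $0\le m\le l$. So $l+1$ values of $t$ separate the terms. Also $\int(p^{1-a}-1)<0$ if $\varphi\ne0$. As in Section 4.4, a weak limit $S$ has $\kappa(S)=1$ and $\int L_m\,dx=0$ for $1\le m\le l$ and all our densities $p$.

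We claim that $L=L_m$ vanishes identically. Its Euler–Lagrange expression at $p$ is orthogonal to all test functions of integral zero, so it is constant in $x$. It vanishes near the boundary, where $p=1$, so it is zero. Any finite jet with $p>0$ occurs at some point of one of our densities. Hence the expression vanishes identically, and so do all compactly supported variations of $\int L\,dx$.

Suppose that some third derivative $L_{y_iy_jy_k}$ is not identically zero, and let $s$ be the largest such $i+j+k$. Take the third variation in the directions $\chi(x)e^{\sqrt{-1}\,\tau\xi_b\cdot x}$, $b=1,2,3$, where $\chi$ is a test function and $\xi_1+\xi_2+\xi_3=0$. The coefficient of $\tau^{2s}$ gives
$$\sum_{i+j+k=s}|\xi_1|^{2i}|\xi_2|^{2j}|\xi_3|^{2k}\int\chi^3L_{y_iy_jy_k}\,dx=0 .$$
Since $n\ge2$, the side lengths of such triangles fill an open set. Each integral therefore vanishes, for all $\chi$ and $p$, which is a contradiction. So $L$ is a polynomial in the $y_i$. It is homogeneous of degree $1-z_{2m}<1$, hence constant. As it vanishes on constant densities, the claim follows.

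Thus $\lambda_1=\dots=\lambda_l=0$ identically. Apply this to a density that near $x$ is an affine function of the squared distance to $x$, chosen so that $f(r)=r^n(1+r^2)$. Then $P'_S(p(x+r\,\cdot))$ is a polynomial $\pi(t)$ of degree at most $l-1$ in $t=r^2$. Equation (12) gives
$$\pi(t)=\lambda_0(1+t)^{a+l-1}+O(t^{l+1}). \tag{13}$$
The coefficient of $t^l$ on the right is $\lambda_0\,a(a+1)\cdots(a+l-1)/l!$. Hence $\lambda_0=0$, contrary to $\kappa(S)=1$. ∎

## 6. ON THE CASE OF THE SHANNON ENTROPY

The Shannon entropy $H(p)=-\int p\log p$ increases by $n\log t$ under a dilation by $t$. The counterpart of (1) is therefore
$$\hat H=\psi(M)+\frac1M\sum_{i=1}^M\Bigl[n\log d_{i,l}+S_M(Y_{i,1},\dots,Y_{i,l})\Bigr]. \tag{14}$$
Here $\psi$ is the digamma function, and the $S_M$ are scores with $\alpha=0$ that are bounded in $L^2(\omega)$. In this section $z_j=j/n$.

**Theorem 5.** *Theorems 2 and 4 hold for the bias $E[\hat H]-H(p)$ of the estimators (14). Conversely, let $W(0)=1$ and $W(z_1)=\dots=W(z_{l-1})=0$. For the uniform density on any polyhedron, the estimator*
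$$\psi(M)+\log V_n+\frac1M\sum_{i=1}^M\sum_{k=1}^lw_k\bigl(n\log d_{i,k}-\psi(k)\bigr)$$
*has bias $O(M^{-l/n})$ if $l\le n$, and exponentially small bias if $l=n+1$.*

*Proof.* The proof of (3) and (5) is valid, with a uniform remainder, for complex $\alpha$ near zero. By Cauchy's formula, we may differentiate the expansion of $E[d_{1,k}^\alpha]$ at $\alpha=0$. This gives
$$nE[\log d_{1,k}]=\log\frac v{V_n}+\psi(k)-\psi(M)+\sum_{j=1}^n\frac{\Gamma(M)\,v^{z_j-1}}{\Gamma(M+z_j)}\,\frac{\Gamma(k+z_j)}{z_j\Gamma(k)}\int F^{-z_j}d\mu_j+O(e^{-cM}), \tag{15}$$
which proves the upper bounds.

We have $\Gamma(l+z)/(z\Gamma(l))=\sum_{i<l}\Gamma(z+i)/i!$. So the coefficients $c_j$, $j\ge1$, of (14) are again given by (6), now with
$$A(g)=g(0)\Bigl(P_S(g)+n\sum_{i<l}\frac{F(g)^i}{i!}\Bigr).$$
The new terms add a multiple of $g(0)F^{-z}$ to $T_zA$. They are already in normal form, with $m=1$ and degree at most $l$. Hence the proofs of Lemmas 2–4, the count of zeros and the passage to a weak limit are unchanged. It remains to derive a contradiction in each case.

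In the general case we obtain $R=0$. Take $\nu=1$. By the exponential form of (9), $\int_\varepsilon^\infty r^{-n-1}Ae^{-F}dr$ stays bounded as $\varepsilon\downarrow0$. But the integrand is asymptotic to $n/r$ at zero, a contradiction.

In the radial case we obtain (11) with $\alpha=0$. Now $q_0$ is constant, so $\gamma_0=0$, and $q_m(0+)=0$ for $m\ge1$. Solving as before gives
$$S=q_0+\sum_{1\le i<l}i!\,\gamma_i\log\frac{|y_{i+1}|}{|y_i|}.$$
The summands of (14) are thus a constant plus $\sum_kw_k\,n\log d_{i,k}$, with $W(0)=1$. By (15) and the example of the two cubes in Section 3, $W(z_1)=\dots=W(z_l)=0$. This forces $W=0$, a contradiction.

For Theorem 4, write $n\log r=\log u-\log(f/r^n)$. The term $\log u$ contributes a constant independent of $p$. The other term adds $-\log(f/r^n)/(l-1)!$ to $\Lambda$. For $m\ge1$ the $\lambda_m$ keep their smoothness and scaling properties, and they are now affine in $S$. The term $m=0$ cancels in the difference of the biases. The proof proceeds as before, and (13) becomes
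$$\pi(t)=(1+t)^{l-1}\Bigl(\lambda_0+\frac{\log(1+t)}{(l-1)!}\Bigr)+O(t^{l+1}).$$
The coefficient of $t^l$ is zero on the left and $1/l!$ on the right. ∎

## 7. CONCLUSIONS

For uniform distributions on polyhedra, each order of boundary correction costs one more neighbor distance, whatever function of the distances is used in (1) or (14). Extending the weights of [1] by the equations (4) reaches the best order. The $n+2$ neighbors used in the Rényi entropy simulations of [1] are one more than is needed for an exponentially small bias.

The lower bounds concern scale equivariant averages with a fixed number of neighbors and bounded second moments. They are not minimax bounds over all estimators. The polyhedra in the proof are not convex, and the best order on convex polytopes and on smooth domains is not determined here. For scores that use directions and $l\le n-2$, the best exponent on polyhedra lies between $l/n$ and $(l+2)/n$, and its exact value remains open.

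## 8. REFERENCES

[1] E. Liitiäinen, A. Lendasse, and F. Corona, "On the statistical estimation of Rényi entropies," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2009.

[2] E. Liitiäinen, A. Lendasse, and F. Corona, "A boundary corrected expansion of the moments of nearest neighbor distributions," *Random Structures & Algorithms*, vol. 37, pp. 223–247, 2010.

[3] L. F. Kozachenko and N. N. Leonenko, "Sample estimate of the entropy of a random vector," *Problemy Peredachi Informatsii*, vol. 23, no. 2, pp. 9–16, 1987.

[4] N. Leonenko, L. Pronzato, and V. Savani, "A class of Rényi information estimators for multidimensional densities," *Annals of Statistics*, vol. 36, pp. 2153–2182, 2008.

[5] K. Sricharan, D. Wei, and A. O. Hero, "Ensemble estimators for multivariate entropy estimation," *IEEE Transactions on Information Theory*, vol. 59, pp. 4374–4388, 2013.

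[6] K. R. Moon, K. Sricharan, and A. O. Hero, "Ensemble estimation of distributional functionals via k-nearest neighbors," arXiv:1707.03083, 2017.

[7] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via k-nearest neighbour distances," *Annals of Statistics*, vol. 47, pp. 288–318, 2019.

[8] T. B. Berrett and R. J. Samworth, "Efficient two-sample functional estimation and the super-oracle phenomenon," arXiv:1904.09347, 2019.

[9] D. Lombardi and S. Pant, "A non-parametric k-nearest neighbour entropy estimator," arXiv:1506.06501, 2015.

[10] W. Gao, S. Oh, and P. Viswanath, "Breaking the bandwidth barrier: Geometrical adaptive entropy estimation," arXiv:1609.02208, 2016.

[11] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Annals of Statistics*, vol. 23, pp. 11–29, 1995.

[12] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," arXiv:1711.02141, 2017.

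[13] A. G. Percus and O. C. Martin, "Scaling universalities of kth-nearest neighbor distances on closed manifolds," *Advances in Applied Mathematics*, vol. 21, pp. 424–436, 1998.

[14] P. A. Griffiths, "On the periods of certain rational integrals: I," *Annals of Mathematics*, vol. 90, pp. 460–495, 1969.

[15] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*, Springer, 2015.
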